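# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED FIRST AND SECOND ORDER METHODS WITH IDLING NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed gradient and distributed quasi Newton methods in which a node works at iteration $k$ only with probability $p_k=1-\delta^{k+1}$, $\delta\in(0,1)$. The local costs are strongly convex and twice continuously differentiable, with bounded Hessians. Jakovetić, Krklec Jerinkić, Krejić and Bajović announced two theorems for this setting. Under bounds on the step sizes and on a safeguarding parameter, both methods converge to the same point as without idling, almost surely and at a linear rate in the mean square sense. We give one short, self-contained proof of both theorems. In each method, a step taken with the full gradient contracts a Lipschitz function that measures the error. Idling then enters through the triangle inequality, and the results follow from a single scalar recursion. No preliminary bound on the iterates is needed, and the admissible parameter ranges are explicit and independent of $\delta$.

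***Index Terms*** — Distributed optimization, idling mechanism, distributed gradient method, distributed quasi Newton method, Lyapunov function, linear convergence.

## 1. INTRODUCTION

A group of $N$ nodes, linked by a connected network, seeks a minimizer of $f_1+\dots+f_N$, where the cost $f_i$ is available to node $i$ alone. Two representative algorithms for this task are the distributed gradient method [1] and the distributed quasi Newton method [2]. Both keep every node busy at every iteration. The idling mechanism of [3], modeled on the growing sample sizes of [4], lowers this workload: at iteration $k$, a node works only with probability $p_k$, and $p_k$ tends to one.

Reference [5] applies idling to both methods on unconstrained problems and states two convergence theorems without proof. The theorems assume strongly convex costs with bounded Hessians, a geometric schedule $p_k$, and suitably bounded algorithm parameters. In this paper, we prove both in full by one short argument.

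The closest earlier proofs are in [3] and [6]. Reference [3] treats the first order method over a compact constraint set, where iterates and gradients are automatically bounded. Reference [6] proves the second order theorem in four stages:

1. It imports a descent estimate from [2], which rests on a block Gershgorin theorem.
2. It derives a nonmonotone descent inequality by a case distinction on the size of the error.
3. It shows separately that the iterates are bounded in mean square, and uses this to bound the error in the search direction.
4. It concludes with a lemma on convolutions of sequences.

Our argument writes both methods as $x^{(k+1)}=x^{(k)}-P_kv^{(k)}$, where $v^{(k)}$ is the gradient of a penalty function as seen by the working nodes. We compare this step with the one that uses the *same* matrix $P_k$ and the full gradient. The latter contracts a *Lipschitz* function: the distance to the limit for the first order method, and the square root of the optimality gap for the second order method. The comparison is therefore a triangle inequality, and it gives boundedness and the rate at once. The case distinction and the boundedness stage disappear, and a one-line norm estimate replaces the Gershgorin argument.

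The ingredients are known; our contribution is the way they are combined. The penalty interpretation appears in, e.g., [2, 3, 7]. Completing the square in the descent inequality, and absorbing an error that grows with the optimality gap into the contraction factor, are devices of Friedlander and Schmidt [4, Lemma 2.1 and Theorem 3.1]. For the same descent inequality with relative errors, see [8]. The Lipschitz property of the square root is a form of Glaeser's inequality [9], and the robustness given by a Lipschitz Lyapunov function is a familiar principle of stability theory. All of these facts are proved below in the form we use.

Section 2 sets up the model. Sections 3 and 4 state the first and second order methods with their convergence theorems. Section 5 contains the proofs, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, $\preceq$ is the semidefinite order, $\otimes$ is the Kronecker product, and $\lambda_N(W)$ is the smallest eigenvalue of $W$. A vector $x\in\mathbb R^{Nd}$ has blocks $x_1,\dots,x_N\in\mathbb R^d$. MSS stands for mean square sense. As in [6], a linear rate means an R-linear rate, i.e., a bound by a decaying geometric sequence. Constants in $O(\cdot)$ may depend on the problem, the parameters and the initial point, but not on $k$.

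## 2. MODEL AND IDLING MECHANISM

**Optimization model.** Each $f_i:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ everywhere, with $0<\mu\le L$.

**Network model.** The network is connected, undirected and simple, and $\Omega_i$ is the set of neighbors of node $i$. The weight matrix $W$ is symmetric, stochastic and positive definite. For $i\ne j$, we have $W_{ij}>0$ exactly when $j\in\Omega_i$. The diagonal entries satisfy $0<w_{\min}\le W_{ii}\le w_{\max}<1$.

**Penalty function.** For $\alpha>0$, define on $\mathbb R^{Nd}$

$$\Phi(x)=\alpha\sum_{i=1}^N f_i(x_i)+\tfrac12\,x^\top\big((I-W)\otimes I\big)x .$$

The $i$-th block of its gradient is

$$[\nabla\Phi(x)]_i=\alpha\nabla f_i(x_i)+\sum_{j\in\Omega_i}W_{ij}(x_i-x_j). \tag{1}$$

The norm of a symmetric matrix is at most its largest absolute row sum, so $\|W\|\le1$ and $\|I-W\|\le2(1-w_{\min})$. With $m=\alpha\mu$ and $M=\alpha L+2(1-w_{\min})$, it follows that

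$$mI\preceq\nabla^2\Phi\preceq\big(\alpha L+1-\lambda_N(W)\big)I\preceq MI. \tag{2}$$

Hence $\Phi$ has a unique minimizer $x^\bullet$. The method of [1] is the iteration $x\mapsto x-\nabla\Phi(x)$. Its only fixed point is $x^\bullet$, which is thus the limit point referred to in [5]. The blocks of $x^\bullet$ are within $O(\alpha)$ of the minimizer of $\sum_if_i$ as $\alpha\to0$, e.g., [7]; we do not use this fact.

**Time model and idling mechanism.** The nodes iterate synchronously from an arbitrary deterministic point $x^{(0)}$. At iteration $k$, node $i$ draws $z_i^{(k)}\in\{0,1\}$ with $\mathbb P(z_i^{(k)}=1)=p_k$. The draws are independent across nodes and independent of all earlier iterations, and in particular of $x^{(k)}$. Node $i$ is *active* if $z_i^{(k)}=1$. Otherwise it is *idle*: it keeps its estimate and does not communicate. We write $\Omega_i^{(k)}$ for the set of active neighbors of $i$.

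Both methods use, in place of (1), the vector $v^{(k)}$ with blocks

$$v_i^{(k)}=\frac{z_i^{(k)}}{p_k}\,\alpha\nabla f_i(x_i^{(k)})+\sum_{j\in\Omega_i}z_i^{(k)}z_j^{(k)}\,W_{ij}\big(x_i^{(k)}-x_j^{(k)}\big). \tag{3}$$

Note that $v_i^{(k)}=0$ when node $i$ is idle.

## 3. DISTRIBUTED FIRST ORDER METHOD

In the first order method of [5], an active node $i$ performs the update

$$x_i^{(k+1)}=\Big(1-\sum_{j\in\Omega_i^{(k)}}W_{ij}\Big)x_i^{(k)}+\sum_{j\in\Omega_i^{(k)}}W_{ij}\,x_j^{(k)}-\frac{\alpha}{p_k}\nabla f_i(x_i^{(k)}). \tag{4}$$

For the whole network, idle nodes included, this reads $x^{(k+1)}=x^{(k)}-v^{(k)}$.

**Theorem 1** *Under the model of Section 2, let $0<\alpha\le\lambda_N(W)/L$ and $p_k=1-\delta^{k+1}$, with $\delta\in(0,1)$. Then the iterates of (4) converge to $x^\bullet$ almost surely and in the MSS. With $\eta=\max\{1-\alpha\mu,\sqrt\delta\}$,*

$$\mathbb E\|x^{(k)}-x^\bullet\|\le\big(\mathbb E\|x^{(k)}-x^\bullet\|^2\big)^{1/2}=O(k\eta^k).$$

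*In particular, if $\sqrt\delta\le1-\alpha\mu$, both quantities are $O(k(1-\alpha\mu)^k)$, and hence $O((1-\alpha\mu+\epsilon)^k)$ for every $\epsilon>0$.*

This contains Theorem 1 of [5], where the rate is stated for the expected distance only.

## 4. DISTRIBUTED SECOND ORDER METHOD

The second order method of [5] has two further parameters: a step size $\beta>0$ and a safeguarding parameter $\rho\ge0$.

**Algorithm 1** At iteration $k$, the active nodes $i$ carry out the following steps in parallel.

1. Exchange estimates with the active neighbors. Form $A_i^{(k)}=\alpha\nabla^2f_i(x_i^{(k)})+(1-W_{ii})I$ and
$$g_i^{(k)}=\big(A_i^{(k)}\big)^{-1}\Big[\frac{\alpha}{p_k}\nabla f_i(x_i^{(k)})+\sum_{j\in\Omega_i^{(k)}}W_{ij}\big(x_i^{(k)}-x_j^{(k)}\big)\Big].$$
2. Exchange the vectors $g_i^{(k)}$ with the active neighbors. Select a diagonal matrix $\Lambda_i^{(k)}$ with $\|\Lambda_i^{(k)}\|\le\rho$.
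3. Set
$$x_i^{(k+1)}=x_i^{(k)}+\beta\Big(-g_i^{(k)}+\Lambda_i^{(k)}\sum_{j\in\Omega_i^{(k)}}W_{ij}\,g_j^{(k)}\Big).$$

The choice of $\Lambda_i^{(k)}$ may depend on the entire past and on the current activations. To state the result, put

$$a=\alpha\mu+1-w_{\max},\qquad b=\alpha L+1-w_{\min},\qquad \overline\rho=\frac{a}{b\,(1-w_{\min})},\qquad\overline\beta=\frac aM .$$

**Theorem 2** *Under the model of Section 2, let $\alpha>0$, $0\le\rho<\overline\rho$, $0<\beta\le\overline\beta$, and $p_k=1-\delta^{k+1}$, with $\delta\in(0,1)$. Then the iterates of Algorithm 1 converge to $x^\bullet$ almost surely and in the MSS, and the MSS convergence is globally linear. Specifically, let*

$$\gamma=1-\frac ab+\rho(1-w_{\min}),\qquad q=\Big(1-\frac{\beta m}{a}(1-\gamma^2)\Big)^{1/2},\qquad\eta=\max\{q,\sqrt\delta\}.$$

*Then $\eta<1$ and $\mathbb E\|x^{(k)}-x^\bullet\|^2=O(k^2\eta^{2k})$.*

This contains Theorem 2 of [5]. The thresholds depend only on $\alpha,\mu,L,w_{\min},w_{\max}$, whereas [5] also lets them depend on $\delta$. The shorter proof does not narrow the parameter ranges. For Algorithm 1, the conditions of [6, Theorem IV.2] imply $\rho<\overline\rho$ and $\beta<a^2/(2bM)\le\overline\beta/2$.

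## 5. PROOFS

All the probability is contained in the following lemma.

**Lemma 1** *Let $p_k=1-\delta^{k+1}$, with $\delta\in(0,1)$. Let $x^{(k+1)}=x^{(k)}-P_kv^{(k)}$, where the possibly random matrices $P_k$ are bounded in norm by a constant. Suppose that a Lipschitz function $\ell:\mathbb R^{Nd}\to\mathbb R$ and a constant $q\in[0,1)$ satisfy, for all $x$, all $k$ and every outcome,*

$$\|x-x^\bullet\|\le\ell(x),\qquad \ell\big(x-P_k\nabla\Phi(x)\big)\le q\,\ell(x). \tag{5}$$

*Then $\big(\mathbb E\|x^{(k)}-x^\bullet\|^2\big)^{1/2}=O(k\eta^k)$ with $\eta=\max\{q,\sqrt\delta\}$, and $x^{(k)}\to x^\bullet$ almost surely.*

*Proof.* Let $\xi_k=\max_i|z_i^{(k)}/p_k-1|$. This variable is independent of $x^{(k)}$, and

$$\mathbb E\,\xi_k^2\le\sum_{i=1}^N\operatorname{Var}\big(z_i^{(k)}/p_k\big)=N\,\frac{1-p_k}{p_k}\le\frac{N\delta^{k}}{1-\delta}. \tag{6}$$

Subtract (1) from (3). The blocks of $v^{(k)}-\nabla\Phi(x^{(k)})$ are sums of the vectors $\alpha\nabla f_i(x_i^{(k)})$ and $W_{ij}(x_i^{(k)}-x_j^{(k)})$, with coefficients $z_i^{(k)}/p_k-1$ and $z_i^{(k)}z_j^{(k)}-1$, respectively. Every coefficient has modulus at most $\xi_k$; indeed, one of the second kind is nonzero only if some node is idle, and then $\xi_k\ge1$. The vectors are finitely many fixed Lipschitz functions of $x^{(k)}$. Hence, for a constant $c_0$,

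$$\|v^{(k)}-\nabla\Phi(x^{(k)})\|\le c_0\,\xi_k\big(1+\|x^{(k)}-x^\bullet\|\big).$$

Now $x^{(k+1)}$ differs from $x^{(k)}-P_k\nabla\Phi(x^{(k)})$ by $P_k\big(\nabla\Phi(x^{(k)})-v^{(k)}\big)$. Since $\ell$ is Lipschitz and $P_k$ is bounded, (5) gives a constant $c$ such that, for every outcome,

$$\ell(x^{(k+1)})\le q\,\ell(x^{(k)})+c\,\xi_k\big(1+\ell(x^{(k)})\big). \tag{7}$$

Put $r_k=\big(\mathbb E\,\ell(x^{(k)})^2\big)^{1/2}$ and $\tau=\sqrt\delta$. Minkowski's inequality, independence and (6) turn (7) into

$$r_{k+1}\le q\,r_k+c_1\tau^k(1+r_k) \tag{8}$$

for a constant $c_1$. Divide by $\eta^{k+1}$, where $\eta=\max\{q,\tau\}$. With $R_k=r_k/\eta^k$ and $c_2=c_1/\eta$, we obtain $R_{k+1}\le(1+c_2\tau^k)R_k+c_2(\tau/\eta)^k$. By induction,

$$R_k\le\Big(r_0+c_2\sum_{j=0}^{k-1}(\tau/\eta)^j\Big)\prod_{j=0}^{k-1}(1+c_2\tau^j). \tag{9}$$

The sum is at most $k$, and the product is at most $e^{c_2/(1-\tau)}$. Thus $r_k=O(k\eta^k)$, which gives the rate by the first inequality in (5). Finally, $\mathbb E\sum_k\|x^{(k)}-x^\bullet\|^2\le\sum_kr_k^2<\infty$. The random series is therefore finite almost surely, and its terms tend to zero. ∎

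It remains to verify (5) for each method.

**Proof of Theorem 1.** Take $P_k=I$ and $\ell(x)=\|x-x^\bullet\|$. Since $\alpha L\le\lambda_N(W)$, (2) gives $0\preceq I-\nabla^2\Phi\preceq(1-\alpha\mu)I$. The map $x\mapsto x-\nabla\Phi(x)$ is therefore $(1-\alpha\mu)$-Lipschitz, and it fixes $x^\bullet$. So (5) holds with $q=1-\alpha\mu$, and Lemma 1 applies. The bound on the expected distance is the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.** *The matrix $P_k$.* At idle nodes, define $A_i^{(k)}$ by the formula in Algorithm 1, and set $\Lambda_i^{(k)}=0$ and $g_i^{(k)}=0$. Let $A_k$ and $\Lambda_k$ be the resulting block diagonal matrices. Let $U$ be the matrix $W\otimes I$ with its diagonal set to zero. Then $g^{(k)}=A_k^{-1}v^{(k)}$, and Algorithm 1 reads

$$x^{(k+1)}=x^{(k)}-tQ_kv^{(k)},\qquad Q_k=(I-\Lambda_kU)\,aA_k^{-1},\qquad t=\frac\beta a\le\frac1M .$$

We have $(a/b)I\preceq aA_k^{-1}\preceq I$, and $\|U\|\le1-w_{\min}$ by the row sum bound. Hence

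$$\|Q_k-I\|\le\|aA_k^{-1}-I\|+\|\Lambda_k\|\,\|U\|\le\gamma<1, \tag{10}$$

where the last inequality is the condition $\rho<\overline\rho$. In particular, $P_k=tQ_k$ has norm at most $2t$.

*The function $\ell$.* Write $V(x)=\Phi(x)-\Phi(x^\bullet)$ and $u=\nabla\Phi(x)$. By (2) and Taylor's formula,

$$\tfrac m2\|h\|^2\le V(x+h)-V(x)-u^\top h\le\tfrac M2\|h\|^2 . \tag{11}$$

Take $h=x^\bullet-x$ on the left, and use $u^\top h+\frac m2\|h\|^2\ge-\|u\|^2/(2m)$. Take $h=-u/M$ on the right, and use $V\ge0$. This gives

$$2m\,V(x)\le\|u\|^2\le2M\,V(x). \tag{12}$$

Set $\ell=\sqrt{2V/m}$. The left side of (11), applied at $x^\bullet$, shows that $\ell(x)\ge\|x-x^\bullet\|$. The right sides of (11) and (12) give

$$V(x+h)\le\Big(\sqrt{V(x)}+\sqrt{M/2}\,\|h\|\Big)^2\quad\text{for all }x,h,$$

so $\ell$ is Lipschitz.

*The contraction.* Using, in order, (11) with $Mt\le1$, then (10), then (12), we get

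$$\begin{aligned}
V(x-tQ_ku)&\le V(x)-t\,u^\top Q_ku+\tfrac t2\|Q_ku\|^2\\
&=V(x)-\tfrac t2\|u\|^2+\tfrac t2\|(Q_k-I)u\|^2\\
&\le V(x)-\tfrac t2(1-\gamma^2)\|u\|^2\\
&\le\big(1-tm(1-\gamma^2)\big)V(x)=q^2\,V(x).
\end{aligned}$$

Here $0<q<1$, because $0<tm\le m/M<1$ and $0\le\gamma<1$. Taking square roots gives (5), and Lemma 1 completes the proof. ∎

Inequality (7) has two further consequences, which are not needed for the theorems. In both remarks, $\alpha$, $\beta$ and $\rho$ are restricted as in Theorem 1 or Theorem 2.

**Remark 1 (A sharper rate for the expected distance).** We have $\mathbb E\,\xi_k\le\sum_i\mathbb E|z_i^{(k)}/p_k-1|=2N(1-p_k)$. Taking expectations in (7) therefore gives (8) with $r_k=\mathbb E\,\ell(x^{(k)})$ and $\tau=\delta$. If $\delta<q$, the sum in (9) is bounded, so $\mathbb E\|x^{(k)}-x^\bullet\|=O(q^k)$. For method (4), this means

$$\mathbb E\|x^{(k)}-x^\bullet\|=O\big((1-\alpha\mu)^k\big)\quad\text{whenever }\delta<1-\alpha\mu .$$

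Compared with [5], the factor $k$ is removed and the condition $\sqrt\delta\le1-\alpha\mu$ is relaxed.

**Remark 2 (Slower schedules).** The derivation of (7) does not use the form of $p_k$. Let $p_k\in(0,1]$ be any sequence that tends to one. Suppose that nonnegative numbers satisfy $r_{k+1}\le qr_k+\epsilon_k(1+r_k)$ with $\epsilon_k\to0$. Then $\limsup_k r_k\le\epsilon/(1-q-\epsilon)$ for every $\epsilon\in(0,1-q)$, so $r_k\to0$. Applied to the root mean square of (7), this shows that both methods converge in the MSS. If also $\sum_k(1-p_k)<\infty$, then $\sum_k\mathbb E\,\xi_k^2<\infty$, so $\xi_k\to0$ almost surely. The same observation, applied to (7) along each sample path, then gives almost sure convergence. This covers the schedules $1-p_k=O(k^{-1-\zeta})$, $\zeta>0$, of [6].

## 6. CONCLUSION

We derived both convergence theorems of [5], under their original assumptions, from one lemma. The lemma requires only that the scaling matrices be bounded and that the full gradient step contract a Lipschitz function dominating the distance to the limit. The first order method meets these requirements with the distance itself, and the second order method with the square root of the penalty function's optimality gap. As in [5], the results concern convergence rates in iterations and do not quantify the savings in communication or computation.
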